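\documentclass[final]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title[Third-order equations with an uncertain modulus]{Strongly convex optimization with an uncertain modulus: third order in time improves on second order, and is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In a Hilbert space, we minimize a $\mu$-strongly convex function by an evolution equation with constant coefficients, when $\mu$ is only known to lie in an interval $[m,\kappa m]$. Once the time scale is fixed, no equation has an exponential rate better than $\sqrt\mu$. We determine, up to absolute constants, the fraction of this rate that an equation of order $n$ can guarantee on the whole interval. It is $\kappa^{-1/4}$ for $n=2$, and $\kappa^{-1/8}\min\{n,4+\ln\kappa\}^{1/4}$ for every $n\geq3$. The exponent $1/8$ is reached by moving the extrapolation parameter in the third-order equation of Attouch, Chbani and Riahi. The resulting system is accelerated at any two prescribed values of $\mu$, whereas no equation of any order is accelerated at three widely separated values. For stationary gradient algorithms the optimal exponent is $1/6$ with two stored vectors, and $1/8$ with three or more.
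\end{abstract}

\maketitle

In what follows, $\cH\neq\{0\}$ is a real Hilbert space and $\cF_\mu$ is the set of $\mu$-strongly convex functions $f:\cH\to\R$ of class $\mathcal C^1$. We write $x^*$ for the minimizer of $f$, and $F=f-f(x^*)$. A trajectory is a classical solution on $[0,+\infty[$. Trajectories exist for all Cauchy data when $\nabla f$ is Lipschitz continuous, but our continuous-time estimates do not use this property.

\section{Introduction of the third-order dynamic (TOGES-D)}

Attouch, Chbani and Riahi introduced the third-order systems (TOGES) and (TOGES-V) for convex minimization in \cite{ACR1,ACR2}. For $f\in\cF_\mu$ they proposed in \cite[Section 5]{ACR2} the autonomous equation
\begin{equation}\label{ACR}
\dddot u+3\sqrt\mu\,\ddot u+2\mu\,\dot u+\sqrt\mu\,\nabla f\Big(u+\frac1{\sqrt\mu}\dot u\Big)=0 .
\end{equation}
Here $v=u+\dot u/\sqrt\mu$ solves Polyak's heavy ball equation \cite{Pol} with friction $2\sqrt\mu$, and $u$ is an average of $v$. The experiments of \cite{ACR2} show that the two dynamics behave alike. This raises two questions. \emph{Can an autonomous third-order equation do something that the heavy ball cannot? If so, does each further order bring a further gain?}

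We answer yes to the first question and, up to a logarithm, no to the second. The gain appears when $\mu$ is not known exactly. Given $0<\gamma_1\leq\gamma_2$, consider
\begin{equation}\tag{TOGES-D}
\dddot u+(\gamma_1+\gamma_2)\ddot u+\gamma_1\gamma_2\,\dot u+\nu\,\nabla f\Big(u+\frac1\nu\dot u\Big)=0,\qquad \nu=\frac{\gamma_1+\gamma_2}2 .
\end{equation}
The suffix D refers to the double damping. Equation \eqref{ACR} has the same form with $\gamma_1=\sqrt\mu$ and $\gamma_2=2\sqrt\mu$, but with $\nu=\gamma_1$. That choice removes $\gamma_1$ from the equation satisfied by $v$. With $\nu$ at the midpoint both frictions act, and we will see that the system converges, up to a constant in the exponent, as fast as the better of the two corresponding heavy balls.

To compare different orders, set $D=d/dt$. We call \emph{equation of order $n\geq2$} any equation
\begin{equation}\label{gen}
P(D)u+\nabla f\big(Q(D)u\big)=0,
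\end{equation}
where $P,Q$ are real polynomials of degrees $n$ and $n-2$, with the same leading coefficient, and $P(0)=0$, $Q(0)=1$. The last two conditions make $x^*$ the equilibrium. The others say that the \emph{symbol} $H=P/Q$ satisfies $H(z)\sim z^2$ at infinity. Thus a mode of large curvature $\lambda$ oscillates at frequency about $\sqrt\lambda$, as for the heavy ball, and nothing can be gained by rescaling time. The equations of order two are the heavy ball equations. Both \eqref{ACR} and (TOGES-D), divided by the coefficient of the gradient, are equations of order three.

The \emph{rate} $r(\mu)$ of \eqref{gen} is the supremum of the $\rho\geq0$ such that $F(u(t))=\cO(e^{-2\rho t})$ for every $f\in\cF_\mu$ and every trajectory. We set $r(\mu)=0$ if there is no such $\rho$. The function $r$ is nondecreasing, and we will see that $r(\mu)\leq\sqrt\mu$. Given $0<m\leq M$, put $\kappa=M/m$ and define the best \emph{efficiency} at order $n$ by
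$$
e_n=\sup_{\text{equations of order }n}\ \ \inf_{m\leq\mu\leq M}\frac{r(\mu)}{\sqrt\mu}.
$$
Our main result is that, with absolute implied constants,
$$
e_2\asymp\kappa^{-1/4},\qquad e_n\asymp\kappa^{-1/8}\min\{n,4+\ln\kappa\}^{1/4}\quad\text{for all }n\geq3 .
$$
We also show that every equation of order $n$ is matched by one system (TOGES-D), for all $\mu$ at once, up to a factor $\cO(\sqrt n)$ in the rate. Section \ref{sec:disc} finds the same exponent $1/8$ for explicit algorithms, where no normalization of time is needed.

The closest earlier results are the following.
\begin{itemize}
\item For a \emph{known} $\mu$, higher order does not help once the time scale is properly fixed. See Muehlebach--Jordan \cite{MJ} for equations of any order, and Wu--Chen--Jovanovi\'c--Georgiou \cite{WCJG} for algorithms. From the gain margin theory used in \cite{WCJG} we take the idea of reading a rate as a set of values omitted by an analytic function.

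\item The dependence of the rate on a single friction or momentum parameter is studied in \cite{ADR,LW,PT}. Exponential convergence of other third-order systems is proved by Hai--Vuong \cite{HV}.

\item By Arjevani--Shamir \cite{AS}, a stationary algorithm with no information on $\mu$ cannot improve on the order of complexity of the gradient method. We quantify what partial information allows. Restarts \cite{RA} and adaptive momentum \cite{BTA} handle an unknown $\mu$ by changing the coefficients along the way, and lie outside our class.

\item In the first-order form \eqref{syst} below, (TOGES-D) is a continuous version of the aggregated momentum of Lucas--Sun--Zemel--Grosse \cite{LSZG} with two velocities. The idea of averaging velocities with different frictions is theirs. The bounds of Danilova \cite{Dan} for that method on smooth strongly convex functions are not accelerated.
\end{itemize}
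To our knowledge, neither the simultaneous acceleration at two moduli nor the obstruction at three has been observed before.

\section{Convergence results}

For $\gamma,\mu>0$, set
$$
\varphi_\gamma(\mu)=\frac{\gamma\mu}{\gamma^2+\mu},\qquad \sigma(\mu)=\max\{\varphi_{\gamma_1}(\mu),\varphi_{\gamma_2}(\mu)\}.
$$
Up to constants, $\varphi_\gamma$ is the rate of the heavy ball with friction $\gamma$. Note that
\begin{equation}\label{phi}
\tfrac12\min\{\gamma,\mu/\gamma\}\leq\varphi_\gamma(\mu)\leq\min\{\gamma,\mu/\gamma\}.
\end{equation}
Along a trajectory of (TOGES-D), the functions
$$
v=u+\frac{\dot u}\nu,\qquad p_1=\frac{\ddot u+\gamma_2\dot u}\nu,\qquad p_2=\frac{\ddot u+\gamma_1\dot u}\nu
$$
satisfy
\begin{equation}\label{syst}
\dot v=\tfrac12(p_1+p_2),\qquad \dot p_i=-\gamma_ip_i-\nabla f(v)\quad(i=1,2).
\end{equation}
We use the energy $E=F(v)+\frac14\|p_1\|^2+\frac14\|p_2\|^2$.

\begin{Theorem}\label{thm:D}
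Let $\mu>0$ be arbitrary, let $f\in\cF_\mu$, and let $u$ be a trajectory of {\rm(TOGES-D)}. Then, for all $t\geq0$,
\begin{itemize}
\item[$(i)$] $F(v(t))\leq E(t)\leq\frac73E(0)\,e^{-\sigma(\mu)t/7}$;
\item[$(ii)$] $F(u(t))\leq\big(F(u(0))+4E(0)\big)\,e^{-\sigma(\mu)t/7}$.
\end{itemize}
Hence $r(\mu)\geq\sigma(\mu)/14$. In particular, for any $\mu_1\leq\mu_2$, the choice $\gamma_i=\sqrt{\mu_i}$ gives $r(\mu_i)\geq\sqrt{\mu_i}/28$ for both $i=1$ and $i=2$.
\end{Theorem}

\begin{proof}
By translation, take $x^*=0$. Set $W=\gamma_1\|p_1\|^2+\gamma_2\|p_2\|^2$ and
$$
T_i=\frac1{\varphi_{\gamma_i}(\mu)}=\frac1{\gamma_i}+\frac{\gamma_i}\mu\geq\frac2{\sqrt\mu}.
$$
From \eqref{syst} we get $\dot E=-W/2$. As is classical for damped oscillators, we add a cross term to the energy. We use one for each friction:
$$
V_1=\langle v,p_1\rangle,\qquad V_2=\langle v,2p_2-p_1\rangle .
$$
Since $F(v)\geq\frac\mu2\|v\|^2$,
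\begin{equation}\label{cross}
|V_i|\leq\sqrt5\,\|v\|\big(\|p_1\|^2+\|p_2\|^2\big)^{1/2}\leq\sqrt{10/\mu}\;E\leq2T_iE .
\end{equation}
Put $q_1=\gamma_1p_1$ and $q_2=2\gamma_2p_2-\gamma_1p_1$. Then
\begin{equation}\label{q}
\|q_1\|^2\leq\gamma_1W,\qquad\|q_2\|^2\leq(4\gamma_2+\gamma_1)W\leq5\gamma_2W .
\end{equation}
Strong convexity gives $\langle v,\nabla f(v)\rangle\geq F(v)+\frac\mu2\|v\|^2$, and therefore
$$
-\langle v,\nabla f(v)+q_i\rangle\leq-F(v)+\frac1{2\mu}\|q_i\|^2 .
$$
Differentiating $V_i$ and adding $E$, we obtain
\begin{align*}
\dot V_1+E&\leq\tfrac34\|p_1\|^2+\tfrac12\langle p_1,p_2\rangle+\tfrac14\|p_2\|^2+\frac{\gamma_1}{2\mu}W
\leq\|p_1\|^2+\tfrac12\|p_2\|^2+\frac{\gamma_1}{2\mu}W,\\
\dot V_2+E&\leq-\tfrac14\|p_1\|^2+\tfrac12\langle p_1,p_2\rangle+\tfrac54\|p_2\|^2+\frac{5\gamma_2}{2\mu}W
\leq\tfrac32\|p_2\|^2+\frac{5\gamma_2}{2\mu}W .
\end{align*}
In the second line the weakly damped velocity $p_1$ survives only inside $W$, which is the purpose of $V_2$. Since $\|p_1\|^2+\|p_2\|^2\leq W/\gamma_1$ and $\|p_2\|^2\leq W/\gamma_2$, in both cases
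$$
\dot V_i+E\leq\tfrac52T_iW=-5T_i\dot E .
$$
So $\cL_i=5T_iE+V_i$ satisfies $3T_iE\leq\cL_i\leq7T_iE$ and $\dot\cL_i\leq-E\leq-\cL_i/(7T_i)$. Integrating, and choosing the smaller of $T_1,T_2$, gives $(i)$.

To pass from $v$ to $u$ we use the averaging inequality of \cite{ACR2}. Since $\dot u=\nu(v-u)$, convexity yields
\begin{equation}\label{avg}
\frac d{dt}F(u)=\nu\langle\nabla f(u),v-u\rangle\leq\nu\big(F(v)-F(u)\big).
\end{equation}
Now $\sigma(\mu)/7\leq\gamma_2/7\leq2\nu/7$. Integrating \eqref{avg} with the help of $(i)$ gives $(ii)$, because $\frac73\cdot\frac75\leq4$.
\end{proof}

\begin{remark}\label{rem:HB}
The proof of $(i)$ uses only \eqref{syst}. Taking $\gamma_1=\gamma_2=\gamma$ and $p_1=p_2=\dot v$, we see that the heavy ball with friction $\gamma$ has $r(\mu)\geq\varphi_\gamma(\mu)/14$.
\end{remark}

\section{The dynamics of higher order}

\subsection{Rational functions which omit a half-line}
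Let $H$ be a real rational function with $H(0)=0$. We say that a pair $(\mu,r)$ of positive numbers is \emph{admissible} if, in the half-plane $\Pi_r=\{\re z>-r\}$, the function $H$ has no pole and takes no value in $]-\infty,-\mu]$.

We use two classical facts, see \cite[Chapters I and II]{Gar}. First, a holomorphic function bounded by $1$ on $\Pi_r$ is still bounded by $1$ after division by the Blaschke factors of its zeros. Second, a nonnegative harmonic function $U_0$ on $\Pi_r$ has a Herglotz representation, which on the real axis reads
\begin{equation}\label{herg}
\frac{U_0(s)}{s+r}=c_0+\int_\R\frac{d\pi(\omega)}{(s+r)^2+\omega^2},\qquad s>-r,
\end{equation}
with $c_0\geq0$ and $\pi$ a nonnegative measure. It implies Harnack's inequality $|U_0'(s)|\leq U_0(s)/(s+r)$.

\begin{Lemma}\label{lem:H}
Suppose that $H$ has at most $N$ finite poles, counted with multiplicity, and that $(\mu,r)$ is admissible. Set $h=|H'(0)|$.

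a) We have $h\leq2\mu/r$, and $s\mapsto(H(s)+\mu)/(s+r)^2$ is nonincreasing on $]-r,+\infty[$.

b) Let $(\mu',r')$ be admissible, with $\mu'>\mu$ and $r'\geq r$. Let $x>0$ satisfy $H(x)+\mu\geq4\mu$. Then
$$
r\leq\frac{(x+r)^2}2\Big(\frac h\mu+\frac K{r'}\Big),\qquad K=\min\Big\{N,\,4+\ln\frac{\mu'}\mu\Big\}.
$$
\end{Lemma}

\begin{proof}
a) The principal square root $\Phi=\sqrt{H+\mu}$ has positive real part on $\Pi_r$, and is real on the real axis. Harnack's inequality gives $|\Phi'(s)|\leq\Phi(s)/(s+r)$. Both claims follow.

b) Put $X=x+x^2/(2r)$. Since $X\leq(x+r)^2/(2r)$, it suffices to prove
\begin{equation}\label{goal}
1\leq X\Big(\frac h\mu+\frac K{r'}\Big)
\end{equation}
for each of the two values in the definition of $K$. Let $z_j=-a_j+i\omega_j$ be the zeros of $H+\mu$, with multiplicity. They satisfy $a_j\geq r$.

\emph{The value $N$.} The poles $w_l$ of $H$ satisfy $\re w_l\leq-r'$, so $|1-x/w_l|\geq1$. Factorizing $H+\mu$, we get
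$$
1\leq\ln\frac{H(x)+\mu}\mu\leq\sum_j\ln\Big|1-\frac x{z_j}\Big|
=\frac12\sum_j\ln\Big(1+\frac{2a_jx+x^2}{|z_j|^2}\Big)\leq X\sum_j\frac{a_j}{|z_j|^2}.
$$
The logarithmic derivative of $H+\mu$ at $0$ gives
$$
\sum_j\frac{a_j}{|z_j|^2}=\frac{H'(0)}\mu-\sum_l\re\frac1{w_l}\leq\frac h\mu+\frac N{r'},
$$
and \eqref{goal} follows.

\emph{The value $4+\ln(\mu'/\mu)$.} Set $c=\sqrt{\mu'-\mu}$ and, on $\Pi_{r'}$,
$$
S=\frac{\sqrt{H+\mu'}-c}{\sqrt{H+\mu'}+c},\qquad U=-\ln|S| .
$$
Then $|S|<1$, and the zeros of $S$ are the $z_j$ with $a_j<r'$. Dividing by their Blaschke factors, we write $U=U_0+\sum_jG_j$, where $U_0$ is nonnegative and harmonic on $\Pi_{r'}$. For real $s\geq0$, and with $b_j=r'-a_j>0$,
$$
G_j(s)=\frac12\ln\Big(1+\frac{4b_j(s+r')}{(s+a_j)^2+\omega_j^2}\Big)
=\int_0^1\frac{2b_j(s+r')\,d\tau}{(s+a_j)^2+\omega_j^2+4\tau b_j(s+r')}.
$$
Consider $\psi(s)=U(s)/(s+r')$ for $s\geq0$. By this formula and \eqref{herg}, $\psi$ is a constant plus a superposition, with nonnegative weights, of functions $1/q$, where
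$$
q(s)=s^2+2\alpha s+q(0),\qquad q(0)>0,\quad\alpha\geq r .
$$
Indeed $\alpha=r'$ or $\alpha=a_j+2\tau b_j$. Each such function satisfies
$$
\frac1{q(0)}-\frac1{q(x)}\leq\frac{x^2+2\alpha x}{q(0)^2}\leq X\frac{2\alpha}{q(0)^2}=-X\Big(\frac1q\Big)'(0).
$$
Hence $\psi(0)-\psi(x)\leq-X\psi'(0)$. Multiplying by $r'$ and using $U(x)\geq0$, we find
\begin{equation}\label{U}
U(0)-U(x)\leq X\Big(|U'(0)|+\frac{U(0)}{r'}\Big).
\end{equation}

For $s\geq0$ we have $U(s)=2\arsinh\big(c/\sqrt{H(s)+\mu}\big)$. Write $U(0)=2\vartheta$, so that $\sinh\vartheta=c/\sqrt\mu$ and $\cosh\vartheta=\sqrt{\mu'/\mu}$. The hypothesis on $x$ and the concavity of $\arsinh$ on $\R_+$ give
$$
U(0)-U(x)\geq2\vartheta-2\arsinh\big(\tfrac12\sinh\vartheta\big)\geq\tanh\vartheta .
$$
Moreover $|U'(0)|=(h/\mu)\tanh\vartheta$, and
$$
\frac{U(0)}{\tanh\vartheta}\leq2(1+\vartheta)\leq2+2\ln(2\cosh\vartheta)\leq4+\ln\frac{\mu'}\mu .
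$$
Dividing \eqref{U} by $\tanh\vartheta$ gives \eqref{goal}.
\end{proof}

\subsection{Comparison with (TOGES-D)}

\begin{Theorem}\label{thm:three}
Let $r$ be the rate of an equation of order $n\geq2$.
\begin{itemize}
\item[$(i)$] For all $\mu>0$, $r(\mu)\leq\sqrt\mu$.
\item[$(ii)$] If $\mu_1\leq\mu_2<\mu_3$ and $r(\mu_1)>0$, then
$$
r(\mu_2)\leq\frac{4\mu_1}{r(\mu_1)}+\frac{2K\mu_2}{r(\mu_3)},\qquad K=\min\Big\{n-2,\,4+\ln\frac{\mu_3}{\mu_2}\Big\}.
$$
\item[$(iii)$] There exist $0<\gamma_1\leq\gamma_2$ such that $r(\mu)\leq4\sqrt n\,\sigma(\mu)$ for all $\mu>0$. The corresponding system {\rm(TOGES-D)} thus has rate at least $r(\mu)/(56\sqrt n)$ for all $\mu>0$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $\mu$ be such that $r=r(\mu)>0$. For $\lambda\geq\mu$, apply the equation to $f=\frac\lambda2\|\cdot\|^2$. If $z$ is a root of $P+\lambda Q$, then $\re(e^{zt})$ times a fixed nonzero vector is a trajectory. Hence $\re z\leq-r$. The roots of $Q$ are limits of roots of $Q+P/\lambda$ as $\lambda\to+\infty$, so they obey the same bound. Thus $(\mu,r)$ is admissible for the symbol $H$, which has at most $N=n-2$ finite poles.

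The nonincreasing function of Lemma \ref{lem:H} a) tends to $1$. So $H(s)+\mu\geq(s+r)^2$ for $s\geq0$, and $s=0$ gives $(i)$. We may then take $x=2\sqrt\mu-r$ in Lemma \ref{lem:H} b). For every $\mu'>\mu$ we obtain
\begin{equation}\label{two}
h\leq\frac{2\mu}{r(\mu)},\qquad r(\mu)\leq2h+\frac{2\mu}{r(\mu')}\min\Big\{N,4+\ln\frac{\mu'}\mu\Big\}.
\end{equation}
The first inequality at $\mu_1$ and the second at $(\mu_2,\mu_3)$ give $(ii)$.

For $(iii)$ we may assume that $\bar r=\sup r>0$. Suppose first that $h>0$ and $N\geq1$. Then $\bar r$ is finite, because $Q$ has a root. Letting $\mu'\to+\infty$ in \eqref{two}, we get for all $\mu>0$
$$
r(\mu)\leq\min\Big\{\frac{2\mu}h,\ \bar r,\ 2h+\frac{2N\mu}{\bar r}\Big\}
\leq2\min\Big\{h,\frac\mu h\Big\}+\min\Big\{\bar r,\frac{2N\mu}{\bar r}\Big\}.
$$
Choose $\{\gamma_1,\gamma_2\}=\{h,\bar r/\sqrt{2N}\}$. By \eqref{phi}, the right-hand side is at most $(4+2\sqrt{2N})\sigma(\mu)\leq4\sqrt n\,\sigma(\mu)$. If $h=0$ or $N=0$, the corresponding term is absent, and that friction can be chosen freely. The last assertion follows from Theorem \ref{thm:D}.
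\end{proof}

\begin{remark}
Suppose that $r(\mu_j)\geq\epsilon\sqrt{\mu_j}$ for $j=1,2,3$, with $\epsilon>0$. Then $(ii)$ gives
\begin{equation}\label{eps}
\epsilon^2\leq4\sqrt{\mu_1/\mu_2}+2K\sqrt{\mu_2/\mu_3}.
\end{equation}
The right-hand side tends to zero with the two ratios, uniformly in $n$. So the acceleration at two arbitrary moduli in Theorem \ref{thm:D} cannot be extended to three, whatever the order. The obstruction is already present for quadratic functions of one variable.
\end{remark}

\section{The best efficiency at each order}

\subsection{A frequency criterion}
To treat large orders we need a version of Popov's criterion \cite{Pop} with an exponential weight. Criteria of this type are known, see \cite{Gan}. We include a proof in our setting.

\begin{Lemma}\label{lem:P}
Consider an equation of order $n$ with symbol $H$, and let $\mu,\rho,\eta>0$. Suppose that the roots of $Q$ are real and less than $-2\rho$, and that
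$$
\re\frac{H(z)+\mu}{z+2\rho}\geq\eta\qquad\text{whenever }\re z=-\rho .
$$
Then $r(\mu)\geq\rho$.
\end{Lemma}

\begin{proof}
Let $f\in\cF_\mu$, with $x^*=0$. The function $f_0=F-\frac\mu2\|\cdot\|^2$ is convex and nonnegative, and $f_0(0)=0$. Set $Q_1=(z+2\rho)Q$, $v=Q(D)u$ and $w=Q_1(D)u=\dot v+2\rho v$. Write
$$
P+\mu Q=(z+\rho)Q_1+P_1,\qquad\deg P_1\leq\deg Q_1 .
$$
The equation becomes $\dot w+\rho w+P_1(D)u+\nabla f_0(v)=0$. The function $R=P_1/Q_1$ has its poles in $\{\re z\leq-2\rho\}$, and $\re R\geq\eta$ on the line $\re z=-\rho$.

Split $u$ into a solution of $Q_1(D)u_0=0$ and the solution of $Q_1(D)u_1=w$ with zero Cauchy data. Then $\tilde w=e^{\rho t}w$ satisfies
$$
\frac{d\tilde w}{dt}+\mathcal R\tilde w+e^{\rho t}\nabla f_0(v)=\zeta .
$$
Here $\zeta=-e^{\rho t}P_1(D)u_0$ belongs to $L^2(0,+\infty;\cH)$, and $\mathcal R$ is the causal convolution operator with Fourier multiplier $R(-\rho+i\omega)$. Plancherel's identity, applied to $\tilde w\mathbf 1_{[0,T]}$, gives $\int_0^T\langle\mathcal R\tilde w,\tilde w\rangle\geq\eta\int_0^T\|\tilde w\|^2$. By convexity,
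$$
\langle e^{\rho t}\nabla f_0(v),\tilde w\rangle\geq\frac d{dt}\big(e^{2\rho t}f_0(v)\big).
$$
Taking the scalar product of the equation with $\tilde w$ and integrating, we obtain
$$
\tfrac12\|\tilde w(T)\|^2+e^{2\rho T}f_0(v(T))\leq\tfrac12\|w(0)\|^2+f_0(v(0))+\frac1{4\eta}\|\zeta\|_{L^2}^2 .
$$
Thus $\dot v+2\rho v=\cO(e^{-\rho t})$, so $v=\cO(e^{-\rho t})$ and $F(v)=\cO(e^{-2\rho t})$. Applying \eqref{avg} once for each linear factor of $Q$ transfers this bound to $F(u)$.
\end{proof}

\subsection{The main result}
From now on, $\ell=\min\{n,4+\ln\kappa\}$.

\begin{Theorem}\label{thm:main}
Let $0<m\leq M$ and $\kappa=M/m$.

a) At order two, $\frac1{28}\kappa^{-1/4}\leq e_2\leq2\kappa^{-1/4}$.

b) For every $n\geq3$,
$$
\tfrac1{28}\kappa^{-1/8}\leq e_3\leq e_n\leq\sqrt6\,\ell^{1/4}\kappa^{-1/8}.
$$
The first bound is achieved by {\rm(TOGES-D)} with $\gamma_1=\sqrt m\,\kappa^{1/8}$ and $\gamma_2=\sqrt m\,\kappa^{3/8}$.

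c) There is an absolute constant $c>0$ such that $e_n\geq c\,\ell^{1/4}\kappa^{-1/8}$ for all $n\geq3$ and $\kappa\geq1$.
\end{Theorem}

\begin{proof}
a) The lower bound follows from Remark \ref{rem:HB} and \eqref{phi}, with $\gamma=(mM)^{1/4}$. For the upper bound, take $\mu_1=m$ and $\mu_2=M$ in Theorem \ref{thm:three} $(ii)$, where $K=0$.

\smallskip
b) For $\mu\in[m,M]$, the number $\sqrt\mu$ is within a factor $\kappa^{1/8}$ of $\gamma_1$ or of $\gamma_2$. Theorem \ref{thm:D} and \eqref{phi} then give the first inequality.

Multiplying $P$ and $Q$ by $1+z/a$, with $a>2\sqrt M$, raises the order by one. By \eqref{avg}, it does not lower the rate on $[m,M]$. So $e_n$ is nondecreasing in $n$.

If $\ell>\sqrt\kappa$, the last inequality follows from $e_n\leq1$. Otherwise apply \eqref{eps} with $\mu_1=m$, $\mu_2=\sqrt{mM}/\ell$ and $\mu_3=M$. Since $K\leq\ell$, we get $\epsilon^2\leq6\,\ell^{1/2}\kappa^{-1/4}$.

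\smallskip
c) By b), we may assume that $\kappa$ exceeds a large absolute constant. Then $N=\min\{n-2,\lfloor\ln\kappa\rfloor\}$ is at least $\ell/3$. Set
$$
\epsilon=\frac{N^{1/4}\kappa^{-1/8}}{40},\qquad\nu=20\,\epsilon\sqrt M,\qquad\gamma=\frac{\sqrt m}{4\epsilon},\qquad\theta(z)=\frac\nu{z+\nu}.
$$
Consider the equation of order $N+2$ given by $Q=(1+z/\nu)^N$ and $P=HQ$, where
$$
H(z)=z^2+\gamma z+z\Gamma(z),\qquad\Gamma=\nu(1-\theta)+\frac\nu N\big(1-\theta^N\big).
$$
Fix $\mu\in[m,M]$ and put $\rho=\epsilon\sqrt\mu\leq\nu/20$. Since $e_n\geq e_{N+2}$, it suffices to check the frequency condition of Lemma \ref{lem:P}.

\emph{Step 1: the imaginary axis.} Let $d(\omega)=\re\Gamma(i\omega)$. Both terms of $\Gamma(i\omega)$ have nonnegative real part, and we claim that
\begin{equation}\label{d}
d(\omega)\geq\frac{\nu\omega^2}{\nu^2+\omega^2}\ \text{ for all }\omega,\qquad
d(\omega)\geq\frac{N\omega^2}{4\nu}\ \text{ for }|\omega|\leq\frac\nu N .
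\end{equation}
The first bound is the real part of the first term. For the second, the angle $\phi=N\arctan(|\omega|/\nu)$ lies between $\pi N|\omega|/(4\nu)$ and $1$. Hence
$$
1-\re\theta(i\omega)^N\geq1-\cos\phi\geq\tfrac{11}{24}\phi^2\geq\frac{N^2\omega^2}{4\nu^2}.
$$

\emph{Step 2: shifting the line.} Let $B=(1-\rho/\nu)^{-N-1}$. Since $\rho/\nu\leq1/20$ and $N\leq\ln\kappa$, we have $B^{3/2}\leq2\kappa^{1/12}$. So, $\kappa$ being large,
\begin{equation}\label{small}
120\,NB^{3/2}\epsilon\leq6(\ln\kappa)^{5/4}\kappa^{-1/24}\leq1 .
\end{equation}
Put $B_\omega=B$ if $|\omega|<\nu$, and $B_\omega=1$ otherwise. On the segment from $i\omega$ to $-\rho+i\omega$, we have $|\theta|^j\leq B_\omega$ for $1\leq j\leq N+1$. Also
$$
\Gamma=z\Big(\theta+\frac1N\sum_{j=1}^N\theta^j\Big),\qquad\Gamma'=\theta^2+\theta^{N+1}.
$$
Therefore $J=z^3+z^2\Gamma$ satisfies $|J'|\leq9B_\omega(\rho^2+\omega^2)$ on this segment, and $\re J(i\omega)=-\omega^2d(\omega)$.

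For $z=-\rho+i\omega$, the conjugate of $z+2\rho$ is $-z$. Hence
\begin{align*}
\Delta(\omega):=(\rho^2+\omega^2)\re\frac{H(z)+\mu}{z+2\rho}
&=\rho\mu+\gamma(\omega^2-\rho^2)-\re J(z)\\
&\geq\frac{\rho\mu}2+\omega^2\big(\gamma+d(\omega)-9B_\omega\rho\big).
\end{align*}
We used $\gamma\rho\leq\mu/4$, and $9B\rho^2\leq\mu/4$, which follows from \eqref{small}.

\emph{Step 3: positivity.} If $\omega^2\leq\mu/(36B)$, then $\Delta(\omega)\geq\rho\mu/4$. Otherwise, by \eqref{small},
\begin{equation}\label{rho}
\rho\leq6\sqrt B\,\epsilon|\omega|\leq\frac{|\omega|}{20NB},
\end{equation}
and we show with \eqref{d} that $\gamma+d(\omega)\geq10B_\omega\rho$.
\begin{itemize}
\item If $|\omega|\geq\nu$, then $d(\omega)\geq\nu/2\geq10\rho$.
\item If $\nu/N\leq|\omega|<\nu$, then $d(\omega)\geq\omega^2/(2\nu)\geq|\omega|/(2N)\geq10B\rho$.
\item If $|\omega|<\nu/N$, then \eqref{rho} gives $\rho/\nu\leq1/(20N)$, so $B\leq2$. Since $N\gamma/\nu=32000\,\epsilon^2$,
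$$
\gamma+d(\omega)\geq|\omega|\sqrt{N\gamma/\nu}\geq178\,\epsilon|\omega|\geq60B^{3/2}\epsilon|\omega|\geq10B\rho .
$$
\end{itemize}
In these three cases $\Delta(\omega)\geq\rho\mu/2+\rho\omega^2$. So $\Delta(\omega)/(\rho^2+\omega^2)$ has a positive lower bound on $\R$, and Lemma \ref{lem:P} gives $r(\mu)\geq\epsilon\sqrt\mu$.
\end{proof}

\section{The discrete case}\label{sec:disc}

We now assume that $\nabla f$ is Lipschitz continuous with a known constant. Dividing $f$ by this constant, we take it equal to $1$. We write $\cF_{\mu,1}$ for the resulting class, with $0<\mu\leq1$.

\subsection{Lyapunov analysis of an explicit algorithm}
Let $0<\gamma_1\leq\gamma_2\leq1$ and $\beta_i=1-\gamma_i$. We discretize \eqref{syst} with the gradient taken at an extrapolated point, as in Nesterov's method:
\begin{equation}\label{algo}
\left\{\begin{aligned}
y_k&=x_k+\tfrac12(\beta_1p_{1,k}+\beta_2p_{2,k}),& g_k&=\nabla f(y_k),\\
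x_{k+1}&=y_k-g_k,& p_{i,k+1}&=\beta_ip_{i,k}-g_k\quad(i=1,2).
\end{aligned}\right.
\end{equation}
Set $E_k=F(x_k)+\frac14\|p_{1,k}\|^2+\frac14\|p_{2,k}\|^2$.

\begin{Theorem}\label{thm:algo}
For every $\mu\in\,]0,1]$, every $f\in\cF_{\mu,1}$ and all $k\geq0$,
$$
F(x_k)\leq E_k\leq\frac32E_0\Big(1-\frac{\sigma(\mu)}{24}\Big)^k .
$$
\end{Theorem}

\begin{proof}
Take $x^*=0$. We omit the index $k$, and mark the index $k+1$ by a $+$. Define $W$, $T_i$, $q_i$ as in the proof of Theorem \ref{thm:D}. The descent lemma and strong convexity give, for all $\xi\in\cH$,
\begin{equation}\label{desc}
F(x^+)\leq F(\xi)+\langle g,y-\xi\rangle-\tfrac12\|g\|^2-\tfrac\mu2\|y-\xi\|^2 .
\end{equation}
Taking $\xi=x$ and expanding $\|p_i^+\|^2$, we find
$$
E^+-E\leq-\tfrac14\sum_i(1-\beta_i^2)\|p_i\|^2\leq-\tfrac14W .
$$
Taking $\xi=0$, we find
$$
-\langle y,g+q_i\rangle+\tfrac12\|g\|^2\leq-F(x^+)+\frac1{2\mu}\|q_i\|^2 .
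$$
Set $C_i=\langle x,p_i\rangle-\frac12\|p_i\|^2$. A direct expansion gives
$$
C_i^+-C_i=-\langle y,g+\gamma_ip_i\rangle+\tfrac12\|g\|^2+\tfrac12(1-\beta_i^2)\|p_i\|^2+\langle y-x,p_i\rangle .
$$
Here $0\leq\frac12(1-\beta_i^2)\leq\gamma_i$. By the definition of $y$,
\begin{align*}
\langle y-x,p_1\rangle&\leq\tfrac12\|p_1\|^2+\tfrac12\|p_1\|\|p_2\|,\\
\langle y-x,2p_2-p_1\rangle&\leq-\tfrac12(1-\gamma_1)\|p_1\|^2+\|p_1\|\|p_2\|+\|p_2\|^2 .
\end{align*}
Let $V_1=C_1+F(x)$ and $V_2=2C_2-C_1+F(x)$. Combining these estimates with \eqref{q}, we obtain
\begin{align*}
V_1^+-V_1+E&\leq\|p_1\|^2+\tfrac12\|p_2\|^2+W+\frac{\gamma_1}{2\mu}W\leq5T_1W,\\
V_2^+-V_2+E&\leq\tfrac94\|p_2\|^2+2W+\frac{5\gamma_2}{2\mu}W\leq5T_2W .
\end{align*}
Thus $\cL_i=20T_iE+V_i$ satisfies $\cL_i^+-\cL_i\leq-E$. As in \eqref{cross}, and since $T_i\geq2$, we have $|V_i|\leq2T_iE+4E\leq4T_iE$. So $16T_iE\leq\cL_i\leq24T_iE$, and the result follows.
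\end{proof}

\subsection{Optimality among stationary algorithms}
A \emph{stationary algorithm with $n$ vectors} is a recursion in $\cH^n$ of the form
$$
y_k=c^{\top}\xi_k,\qquad\xi_{k+1}=A\xi_k-b\,\nabla f(y_k),
$$
with $A\in\R^{n\times n}$ and $b,c\in\R^n$. The gradient method has $n=1$. The heavy ball method and Nesterov's method with constant momentum have $n=2$. Algorithm \eqref{algo} has $n=3$. When $\gamma_2=1$ it has $n=2$, since $p_2$ need not be stored.

Let $\delta(\mu)$ be the supremum of the $\delta\in[0,1[$ such that $\|y_k-x^*\|=\cO((1-\delta)^k)$ for all $f\in\cF_{\mu,1}$ and all $\xi_0$, or $0$ if there is none. Suppose that we only know that the condition number $1/\mu$ is at most $\kappa$. Accordingly, define
$$
\hat e_n=\sup_{\text{algorithms with $n$ vectors}}\ \ \inf_{1/\kappa\leq\mu\leq1}\frac{\delta(\mu)}{\sqrt\mu}\ \leq1 .
$$

\begin{Theorem}\label{thm:disc}
Let $\kappa\geq1$.

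a) With two vectors, $\frac1{96}\kappa^{-1/6}\leq\hat e_2\leq8\kappa^{-1/6}$.

b) For every $n\geq3$, $\frac1{96}\kappa^{-1/8}\leq\hat e_3\leq\hat e_n\leq10\,\ell^{1/4}\kappa^{-1/8}$.
\end{Theorem}

\begin{proof}
For \eqref{algo} we have $\|y_k-x^*\|^2=\cO(E_k)$, so $\delta(\mu)\geq\sigma(\mu)/48$. The lower bounds follow from \eqref{phi}, with $(\gamma_1,\gamma_2)=(\kappa^{-1/3},1)$ in a) and $(\kappa^{-3/8},\kappa^{-1/8})$ in b). Adding unused vectors shows that $\hat e_n\geq\hat e_3$.

For the upper bounds, put $m=1/\kappa$ and suppose that $\delta(\mu)\geq\epsilon\sqrt\mu$ on $[m,1]$, with $\epsilon>0$. Let $m\leq\mu\leq\lambda\leq1$. Run the algorithm from $\xi_0=0$ on $f=\frac\lambda2\|\cdot-x^*\|^2$, with $x^*\neq0$. Then
$$
y_k=\lambda\Big(\sum_{j<k}\alpha_j\Big)x^*,\qquad\alpha_j=c^\top(A-\lambda bc^\top)^jb .
$$
So $\lambda\sum_j\alpha_j=1$, and $\sum_j\alpha_jw^{-j-1}$ converges for $|w|>1-\delta(\mu)$. The sum of this series is $1/(H(w)+\lambda)$, where $H(w)=1/\big(c^\top(wI-A)^{-1}b\big)$ is a rational function of degree at most $n$. Therefore
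\begin{equation}\label{omit}
H(1)=0,\qquad H(\infty)=\infty,\qquad H(w)\notin[-1,-\mu]\ \text{ for }|w|>1-\delta(\mu).
\end{equation}

a) We may assume that $m\leq1/2$. Write $H=P/Q$ in lowest terms with $P$ monic, and multiply $P$ and $Q$ by $w$ if $\deg P=1$. Then $\chi_\lambda=P+\lambda Q$ is a monic quadratic. For $\lambda\in[m,1]$ its roots have modulus at most $1-\epsilon\sqrt\lambda$.

Since $P(1)=0$, the roots $w_1,w_2$ of $\chi_m$ satisfy $|1-w_1||1-w_2|=m|\chi_1(1)|\leq4m$. Each factor is at least $\epsilon\sqrt m$, hence at most $4\sqrt m/\epsilon$. It follows that $1-w_1w_2\leq8\sqrt m/\epsilon$.

The product of the roots, $\chi_\lambda(0)$, is affine in $\lambda$ and has modulus at most $1$ on $[m,1]$. Its slope is thus at most $4$ in absolute value. For $\mu\in[m,1]$ we get
$$
\epsilon\sqrt\mu\leq1-\chi_\mu(0)\leq\frac{8\sqrt m}\epsilon+4\mu .
$$
Either $\epsilon\leq8\sqrt m$, or we can take $\mu=\epsilon^2/64$ and obtain $\epsilon^3\leq128\sqrt m$. In both cases $\epsilon\leq8m^{1/6}$.

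\smallskip
b) We may assume that $\ell\leq\sqrt\kappa$. Define
$$
\hat H(z)=\frac{H(w)}{1+H(w)},\qquad w=\frac{1+z}{1-z}.
$$
This rational function has degree at most $n$, with $\hat H(0)=0$ and $\hat H(1)=1$. If $|w|\leq1-\delta$, then $\re z=(|w|^2-1)/|w+1|^2\leq-\delta/2$. So, by \eqref{omit}, for each $\mu\in[m,1[$ the pair
$$
(\hat\mu,r)=\Big(\frac\mu{1-\mu},\frac{\delta(\mu)}2\Big)
$$
is admissible for $\hat H$. Lemma \ref{lem:H} a) gives
$$
\hat H(s)+\hat\mu\geq(1+\hat\mu)\frac{(s+r)^2}{(1+r)^2}\qquad\text{for }0\leq s\leq1 .
$$
At $s=0$ this says that $r\leq\sqrt\mu(1+r)$. If $\mu\leq1/4$, the point $x=2\sqrt\mu(1+r)-r$ therefore lies in $]0,1]$. It satisfies $\hat H(x)+\hat\mu\geq4\hat\mu$ and $(x+r)^2\leq9\mu$.

Take $\mu_1=m$, $\mu_2=\kappa^{-1/2}/\ell\in[m,1/9]$ and $\mu_3=1/2$. Lemma \ref{lem:H} a) at $\mu_1$ gives $|\hat H'(0)|\leq8\mu_1/\delta(\mu_1)$. Lemma \ref{lem:H} b), for the pairs attached to $\mu_2$ and $\mu_3$, has $K\leq\ell$ and gives
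$$
\delta(\mu_2)\leq\frac{72\mu_1}{\delta(\mu_1)}+\frac{18\,\ell\mu_2}{\delta(\mu_3)} .
$$
Hence $\epsilon^2\leq(72+18\sqrt2)\,\ell^{1/2}\kappa^{-1/4}\leq100\,\ell^{1/2}\kappa^{-1/4}$.
\end{proof}

\section{The nonsmooth case}

Let $f\in\cF_{\mu,1}$, and let $\Psi:\cH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. To minimize $f+\Psi$, replace the gradient in \eqref{algo} by
$$
g_k=y_k-\prox_\Psi\big(y_k-\nabla f(y_k)\big).
$$

\begin{Theorem}
If $\Psi(x_0)<+\infty$, the estimate of Theorem \ref{thm:algo} holds for this algorithm, with $F=f+\Psi-\min(f+\Psi)$.
\end{Theorem}

\begin{proof}
The proof of Theorem \ref{thm:algo} uses the objective only through $F(x)\geq\frac\mu2\|x-x^*\|^2$ and \eqref{desc}. The former holds because $f+\Psi$ is $\mu$-strongly convex. For the latter, the proximal-gradient inequality \cite[Theorem 10.16]{Beck} states that
$$
F(\xi)-F(y-g)\geq\tfrac12\|\xi-y+g\|^2-\tfrac12\|\xi-y\|^2+f(\xi)-f(y)-\langle\nabla f(y),\xi-y\rangle .
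$$
The last three terms add up to at least $\frac\mu2\|\xi-y\|^2$, which gives \eqref{desc}.
\end{proof}

\section{Conclusion, perspectives}

The third-order structure of \cite{ACR2} has an advantage over the heavy ball that does not come from time rescaling and that survives explicit discretization: it can be tuned to two moduli at once. In continuous time this reduces the loss due to an uncertainty $\kappa$ from $\kappa^{1/4}$ to $\kappa^{1/8}$. All higher orders together gain only a further factor of order $(\ln\kappa)^{1/4}$.

We have not optimized the absolute constants, and the exact asymptotic constant for $e_3$ is unknown. In discrete time we have proved the factor $\ell^{1/4}$ only in the upper bound. It would also be natural to study periodic coefficients, and to ask how the exponent depends on the period of the algorithm.

\end{document}
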